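# The Virality Threshold without a Symmetry Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Dasaratha and He's model of learning from viral information, agents who do not know their arrival positions endorse signals from a feed that favors popular ones. For a uniform prior and symmetric equilibria, they show that misleading steady states appear exactly when the virality weight reaches a threshold $\lambda^*$. We remove the symmetry refinement. At or above $\lambda^*$, for any prior, every equilibrium of a large society shows misleading feeds to an expected fraction of agents that is bounded away from zero. For positive weights up to $\lambda^*$, the majority rule is the only limit of equilibria, provided the prior lies in an explicit interval around $1/2$. This interval is best possible for even sample sizes. An example shows that asymmetric equilibria can exist above $\lambda^*$. When the prior, the seed signals, and the equilibrium treat the two states symmetrically and seed scores have finite mean, the same threshold governs whether feeds can stay misleading forever if agents know their positions.

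## 1 Introduction

A feed that promotes popular stories lets each user benefit from the judgment of earlier users. It can also keep a false story in circulation, since users who see it repeatedly come to believe it and pass it on. How much weight can a platform put on popularity before this happens?

Dasaratha and He (2026), henceforth DH, answer the question in a model with Bayesian agents. Each agent receives a private signal of precision $q$, sees $K$ earlier signals, and endorses $C$ of them. A *virality weight* $\lambda$ determines how strongly sampling favors signals that have been endorsed before. DH's main theorem identifies a critical weight $\lambda^*$. Below it, agents follow the majority of their sample and feeds are accurate in the long run. At or above it, society can settle into a *misleading steady state*, in which most sampled signals are wrong.

That theorem is proved for a uniform prior, for agents who know nothing about their positions, and for equilibria in which everyone uses one strategy that treats the two states alike. Its proof pairs each sample with its mirror image, so it says nothing about other equilibria. Such equilibria could plausibly move the threshold in either direction. A small lean toward one state creates a misleading steady state in the other, at weights just below $\lambda^*$. Conversely, agents who lean toward one state at some observations and toward the other elsewhere might escape misleading steady states above $\lambda^*$.

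Our main result, Theorem 1, covers all Bayesian Nash equilibria. For $\lambda\ge\lambda^*$ and **every prior**, every limit of equilibria has a misleading steady state. We also obtain a conclusion about finite societies: the expected fraction of agents with misleading feeds is bounded away from zero, uniformly over large societies and their equilibria. For $0<\lambda\le\lambda^*$, the majority rule is the only limit of equilibria whenever the prior lies in an explicit interval around $1/2$. For even $K$, this interval is $[1-q,q]$. Outside it, if $\lambda^*\le1$, misleading steady states appear strictly before $\lambda^*$ in every limit of equilibria (Proposition 1).

The symmetry refinement does exclude equilibria. DH leave open whether asymmetric equilibria exist under a uniform prior, and they expect that any example would have to lean in different directions at different observations. Proposition 2 gives an equilibrium that leans in one direction only.

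Finally, we let agents learn about their positions, a case in which DH note that even convergence is unclear. Here we keep the two states symmetric and assume that seed scores have finite mean. Theorem 2 shows that for $0<\lambda<\lambda^*$, under any information about positions, the expected number of agents who depart from the majority rule is bounded independently of the size of society. With known positions, feeds can stay misleading forever if and only if $\lambda\ge\lambda^*$. We do not prove that accuracy converges when positions are known and $\lambda>\lambda^*$.

The main new tool replaces the mirror-image pairing. In each state separately, the gain in accuracy of *any* strategy over the majority rule, once normalized, is a nonincreasing function of current accuracy. Together with optimality, this lets us rule out equilibria without computing the probabilities of different steady states.

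### 1.1 Related Literature

The model, the threshold, and the idea of comparing equilibria with the majority rule are due to DH. Their Theorem 2 is the closest result we know, and Theorem 1 contains it. They remark that their characterization tolerates a slightly asymmetric prior, but only within the class of symmetric strategies. We use two of their lemmas, stated in Section 3.1. Our proof of Theorem 2 adapts their argument that raises a lower bound on accuracy first past $1/2$ and then past $q$.

The setting descends from Banerjee (1992) and Bikhchandani, Hirshleifer, and Welch (1992). Banerjee and Fudenberg (2004) study random sampling, and Monzón and Rapp (2014) study general uncertainty about positions. Antić and Pei (2026) find multiple equilibria when agents observe counts of recent actions. In these papers agents observe actions, whereas here they observe endogenously selected signals.

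Our probabilistic tools come from work on generalized urns by Hill, Lane, and Sudderth (1980) and Pemantle (1991, 2007). Arieli, Babichenko, and Mueller-Frank (2021) apply such tools to naive learning. Briend, Devroye, and Lugosi (2023) find a threshold for an urn driven by a noisy majority rule, and Evans and Schulman (2003) show that majority gates determine the noise threshold for formulas of odd fan-in. In those three papers the rules are not chosen in equilibrium.

## 2 Model

The state is $\omega\in\{-1,1\}$, with prior $\mu=\mathbb P[\omega=1]\in(0,1)$. We often write the states as $-$ and $+$. There are $n$ agents. Each receives a private signal in $\{-1,1\}$ that matches the state with probability $q\in(1/2,1)$, independently given $\omega$. Write
$$u(r)=\frac r{1-r},\qquad Q=u(q),\qquad \kappa=u(\mu),\qquad \theta=\max\{\kappa,1/\kappa\}.$$
Thus $\theta\ge1$ measures the strength of the prior.

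Fix integers $0<C<K$ and a virality weight $\lambda\in(0,1]$. A pool initially contains $n_0\ge K$ seed signals with positive, finite popularity scores. The joint law of the seeds and their scores given $\omega$ is arbitrary and does not depend on $n$. Given $\omega$, they are independent of the private signals.

Agents arrive one at a time, and each sees the realizations of $K$ independent draws from the pool. A draw is proportional to popularity scores with probability $\lambda$ and is uniform otherwise. The agent endorses $C$ of the $K$ draws, and each endorsement adds one point to the score of the signal drawn. Her private signal then enters the pool with score one. Her payoff is the number of her endorsements that match the state. Except in Section 4, the arrival order is uniformly random and agents do not observe their positions.

After $t$ arrivals, let $x(t)$ be the share of total score held by correct signals, and let $z(t)$ be the fraction of signals in the pool that are correct. The next agent *faces* the **sampling accuracy**
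$$r(t)=\lambda x(t)+(1-\lambda)z(t).$$
Since $z(t)\to q$, limits of $r(t)$ correspond one-to-one to limits of DH's viral accuracy $x(t)$.

### 2.1 Strategy, BNE, and Limit Equilibrium

An agent who sees $k$ positive signals can endorse between $L_k=\max\{0,C+k-K\}$ and $U_k=\min\{k,C\}$ of them. Let
$$\Delta_k=U_k-L_k=\min\{k,K-k,C,K-C\}.$$
She has a choice only if $1\le k\le K-1$. An *observation* is a pair $(s,k)$ consisting of a private signal and such a $k$.

A strategy $\sigma$ assigns a distribution over feasible choices to each observation. We write its mean as $L_k+\Delta_k\sigma(s,k)$, where $\sigma(s,k)\in[0,1]$. The **majority rule** has $\sigma^{\rm maj}(s,k)=1$ if $k>K/2$, or if $k=K/2$ and $s=1$. It has $\sigma^{\rm maj}(s,k)=0$ otherwise. A strategy is *state symmetric* if exchanging the names of the states leaves it unchanged.

We allow every Bayesian Nash equilibrium (BNE). Different agents may use different strategies, and these need not be state symmetric.

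**Definition 1.** A strategy is a **limit equilibrium** if it is the limit of the population-average strategies along a sequence of BNE with $n\to\infty$.

Limit equilibria exist by Nash's theorem and compactness. Every limit equilibrium in DH's sense is one in ours.

## 3 Steady States and Equilibrium Steady States

### 3.1 Steady States and the Critical Virality Weight

**Definition 2.** Suppose an infinite sequence of agents uses $\sigma$. A number $r$ is a **steady state** in state $\omega$ if $r(t)\to r$ with positive probability given $\omega$. It is **misleading** if $r<1/2$.

DH call such steady states strictly misleading.

Let $A^\omega_\sigma(r)$ be the expected fraction of correct endorsements in state $\omega$ for an agent who uses $\sigma$ and faces accuracy $r$. Define
$$F^\omega_\sigma(r)=\beta q+\alpha A^\omega_\sigma(r),\qquad \alpha=\frac{\lambda C}{C+1},\qquad\beta=1-\alpha.$$
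This polynomial is DH's inflow accuracy function, expressed in units of sampling accuracy. Under a fixed strategy, $r(t)$ converges almost surely to one of its fixed points (see Appendix A.3). We omit the superscript when $\sigma$ is state symmetric, and we write $A$ and $F$ for the majority rule.

We use the following two results of DH.

* **DH, Lemma 4.** If $\sigma$ is state symmetric and $\sigma(1,k)=1$ for all $k\ge K/2$, then $F_\sigma$ has no fixed point in $(1/2,q]$.
* **DH, Lemma 5.** $F$ is concave on $[1/2,1]$.

They imply that $F$ has exactly one fixed point $r^*=r^*(\lambda)$ in $[1/2,1]$ and that $r^*>q$ (Appendix A.1). DH's **critical virality weight** $\lambda^*$ is the least $\lambda\le 1$ for which $F$ also has a fixed point in $[0,1/2)$. If there is none, $\lambda^*=\infty$. It depends only on $q$, $K$, and $C$.

### 3.2 Equilibrium Steady States

We need two bounds on the strength of the prior. For even $K$, set $\theta_0=\theta_1=Q$. For $K=2h+1$, set
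$$\theta_1=\frac{u(r^*)}Q,\qquad \theta_0=\min\Big\{\theta_1,\ \big[1+(Q-1)(1-1/\theta_1)\big]^h\Big\}.$$
For odd $K$ these depend on $\lambda$. In all cases $1<\theta_0\le\theta_1$.

**Theorem 1.** *Let $0<\lambda\le1$, and suppose agents do not observe their positions.*

*(a) If $\lambda\le\lambda^*$ and $\theta\le\theta_0$, then $\sigma^{\rm maj}$ is the only limit equilibrium. For $\lambda<\lambda^*$, its only steady state is $r^*>q$. If $\lambda<\lambda^*$ and $\theta<\theta_0$, then for all large $n$ the only BNE is for every agent to use $\sigma^{\rm maj}$.*

*(b) If $\lambda\ge\lambda^*$, then for any prior, every limit equilibrium has a misleading steady state in at least one state. Moreover, there is $c>0$ such that, for all large $n$ and in every BNE, the expected fraction of agents who face sampling accuracy at most $1/2-c$ is at least $c$.*

The constant $c$ depends on the parameters, including the prior and the seed distribution.

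The finite-society bound in (b) is new even for symmetric equilibria. The distribution of steady states is discontinuous in the strategy. A misleading steady state of the limiting strategy therefore does not by itself bound the error in the equilibria that approach it.

The next result describes stronger priors.

**Proposition 1.** *(a) If $\lambda<\lambda^*$, then for any prior and any limit equilibrium, there is a state in which $r(t)$ converges almost surely to a constant that is at least $r^*$.*

*(b) If $\lambda<\lambda^*$ and $\theta>\theta_1$, then $\sigma^{\rm maj}$ is not a limit equilibrium.*

*(c) If $\lambda^*\le1$ and $\theta>\theta_1(\lambda^*)$, then there is $\lambda'<\lambda^*$ such that, for all $\lambda>\lambda'$, every limit equilibrium has a misleading steady state.*

The range of priors in Theorem 1(a) is thus exact whenever $\theta_0=\theta_1$. By Bernoulli's inequality, this equality holds for odd $K$ if $h(Q-1)\ge\theta_1$. It always holds for even $K$, which gives the following characterization.

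**Corollary 1.** *Let $K$ be even and $\lambda^*\le1$. If $1-q\le\mu\le q$, then a limit equilibrium has a misleading steady state if and only if $\lambda\ge\lambda^*$. For every other prior, all limit equilibria also have one throughout some interval of weights below $\lambda^*$.*

For even $K$, the threshold is unaffected by the prior until the prior outweighs one private signal.

### 3.3 An Asymmetric Equilibrium

**Proposition 2.** *Let $\mu=1/2$, $q=0.56$, $K=8$, $C=4$, and $\lambda=7/8$. There is a distribution of conditionally i.i.d. seeds, symmetric between the states, for which the following is a BNE for all large $n$. Every agent endorses four positive signals if $k\ge4$ and four negative signals otherwise.*

The environment satisfies all of DH's assumptions, yet agents resolve every tied sample in favor of the positive state. Theorem 1(a) implies that $\lambda>\lambda^*$ in this example.

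The lean has two effects. At accurate steady states, it makes ties rarer in state $+$ than in state $-$, which discourages the lean. At misleading steady states, it makes ties more common in state $+$. The second effect dominates here, and a tie becomes stronger evidence for state $+$ than a private signal.

## 4 Information about Positions

We now allow each agent to receive a message from a finite set before acting. A *position information structure* is any joint distribution of the arrival order and the messages that is independent of the state, the seeds, the private signals, and the sampling randomness. An equilibrium assigns each agent a strategy after each message, and it is state symmetric if all these strategies are. By convention, agents use the majority rule at observations that have probability zero.

When positions are known, an agent's problem depends only on her predecessors, so we may take the society to be infinite.

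**Theorem 2.** *Let $0<\lambda\le1$ and $\mu=1/2$. Suppose the seed distribution is symmetric between the states and the seed scores have finite mean.*

*(a) Let $\lambda<\lambda^*$ and $\epsilon>0$. There is $B<\infty$ with the following property, for every $n$, position information structure, and state-symmetric equilibrium. The expected number of agents who do not use $\sigma^{\rm maj}$, or who face accuracy farther than $\epsilon$ from $r^*$, is at most $B$.*

*(b) Consider a state-symmetric equilibrium of the infinite society with known positions. If $\lambda<\lambda^*$, then all but finitely many agents use $\sigma^{\rm maj}$ and $r(t)\to r^*$ almost surely. If $\lambda\ge\lambda^*$, then there is $\epsilon>0$ such that almost surely*
$$\liminf r(t)\ge\tfrac12+\epsilon\qquad\text{or}\qquad\limsup r(t)\le\tfrac12-\epsilon,$$
*and the second event has positive probability. At $\lambda=\lambda^*$, the process $r(t)$ converges almost surely.*

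*(c) Fix $\lambda$ and a seed distribution under which both signs are present with positive probability. For all but countably many $q$, the game with known positions has only one equilibrium, and it is state symmetric.*

So telling agents when they arrive does not move the threshold. By part (c), the restriction to state-symmetric equilibria in part (b) generically excludes nothing.

## 5 Overview of Techniques

**Beliefs.** In a large society, all agents hold nearly the same belief about the accuracy they face. In each state, this belief is supported between the extreme fixed points of $F^\omega_\sigma$ (Lemma 6). It need not be concentrated on fixed points, because the equilibrium changes with $n$. Our arguments therefore apply to all beliefs with such supports.

**Below the threshold.** For any strategy and either state, the function
$$D^\omega(r)=\frac{F^\omega_\sigma(r)-F(r)}{(r(1-r))^{K/2}}$$
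is nonincreasing. A best response does at least as well as the majority rule, and this forces one state to have a single fixed point $a\ge r^*$. If the strategy is not the majority rule, it must lean toward that state somewhere. Such a lean is optimal only if accuracy in the other state can fall to $Q(1-a)$ or below. The inflow of new signals rules this out (Lemma 2).

**Above the threshold.** To remove the majority rule's misleading fixed point in both states, a strategy must depart from that rule in both directions. Lemma 3 shows that this cannot be optimal when agents are sure that feeds are not misleading, whatever their prior. Lemma 5 then turns a misleading fixed point into a probability bound that is uniform in $n$.

## 6 Concluding Discussion

The critical virality weight is computed from one polynomial. We have shown that it governs all equilibria of DH's game for an interval of priors, and that no prior or equilibrium selection avoids misleading steady states at or above it. Two groups of questions remain.

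**Odd sample sizes.** When $\theta_0<\theta_1$, we do not determine whether the majority rule is the only limit equilibrium for priors with $\theta_0<\theta\le\theta_1$.

**Positions.** Theorem 2 does not cover asymmetric priors. It also does not cover partial information about positions when $\lambda\ge\lambda^*$. With known positions and $\lambda>\lambda^*$, accuracy eventually stays on one side of $1/2$, but we have not excluded oscillations on that side.

## Appendix A: Proofs

### A.1 Preliminaries

Let $P_k(r)=\binom Kk r^k(1-r)^{K-k}$, $q_1=q$, and $q_{-1}=1-q$. The likelihoods of an observation in the two states are $\ell^+_{s,k}=q_sP_k$ and $\ell^-_{s,k}=q_{-s}P_{K-k}$. Hence
$$F^\omega_\sigma(r)-F(r)=\omega\,\frac\alpha C\sum_{s,k}\Delta_k\,[\sigma(s,k)-\sigma^{\rm maj}(s,k)]\,\ell^\omega_{s,k}(r).\tag{1}$$
An observation is an *upward deviation* if $\sigma>\sigma^{\rm maj}$ there, which requires $k\le K/2$. It is a *downward deviation* if $\sigma<\sigma^{\rm maj}$ there, which requires $k\ge K/2$.

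The values of $F^\omega_\sigma$ lie in $[\beta q,1-\beta(1-q)]$. Let $m^\omega$ and $M^\omega$ be its smallest and largest fixed points.

A *belief* is a pair $(\nu^+,\nu^-)$ of distributions of the accuracy faced in the two states. The posterior odds of state $+$ at $(s,k)$ are $Q^s\Lambda_k$, where
$$\Lambda_k=\kappa\,\frac{\int P_k\,d\nu^+}{\int P_{K-k}\,d\nu^-}.\tag{2}$$
A best response has $\sigma(s,k)=1$ when these odds exceed one and $\sigma(s,k)=0$ when they are below one. In particular, it is *monotone*: $\sigma(1,k)\ge\sigma(-1,k)$.

Fix the probability that a sampled signal is positive. A monotone strategy then endorses weakly more positive signals, on average, in state $+$ than in state $-$. That is, $A^+_\sigma(r)\ge1-A^-_\sigma(1-r)$, so
$$F^+_\sigma(r)+F^-_\sigma(1-r)\ge1+\beta(2q-1).\tag{3}$$

The strategies in DH's Lemma 4 are monotone, so (3) gives $F_\sigma(1/2)>1/2$ for them. Therefore
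$$F_\sigma(r)>r\ \text{ on }[1/2,q]\quad\text{if $\sigma$ is state symmetric and }\sigma(1,k)=1\text{ for all }k\ge K/2.\tag{4}$$
By (4) and concavity, $F(r)-r$ is positive on $[1/2,r^*)$ and strictly decreasing on $[r^*,1]$, and $r^*>q$.

We have $F(r)-r=q-r-\alpha(q-A(r))$. If this is nonpositive at some $r<q$, it remains so when $\lambda$ increases. By continuity and $F(0)>0$, we obtain:

* If $\lambda\le\lambda^*$, then $F(r)\ge r$ on $[0,r^*)$, with strict inequality if $\lambda<\lambda^*$.
* If $\lambda\ge\lambda^*$, then $F(r_0)=r_0$ for some $r_0\in(0,1/2)$.

Finally, suppose $\nu^+=\nu^-$ is the point mass at $r^*$. The posterior odds are then $\kappa Q^su(r^*)^{2k-K}$. So the majority rule is a best response if and only if $\theta\le\theta_1$, and it is a strict best response if $\theta<\theta_1$.

### A.2 Best Responses

**Lemma 1.** *Let $\sigma$ be a best response to a belief with $\nu^+([a,1))=\nu^-([b,1))=1$, where $a+b>1$. If $(s,k)$ is an upward deviation and $(s',k')$ is a downward deviation, then*
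$$s=1,\qquad s'=-1,\qquad k<K/2<k',\qquad (u(a)u(b))^{k'-k}\le Q^2.$$

*Proof.* By (2), $\Lambda_{j+1}\ge u(a)u(b)\Lambda_j>\Lambda_j$ for all $j$. Optimality gives $Q^s\Lambda_k\ge1\ge Q^{s'}\Lambda_{k'}$.

If $k=k'=K/2$, then $s=-1$ and $s'=1$, which violates these inequalities. So $k<k'$. The inequalities then force $s=1$, $s'=-1$, and $\Lambda_{k'}\le Q^2\Lambda_k$. Lastly, $(1,K/2)$ cannot be an upward deviation and $(-1,K/2)$ cannot be a downward one. ∎

**Lemma 2.** *Let $\lambda\le\lambda^*$. Suppose $\sigma\ne\sigma^{\rm maj}$ is a best response to a belief in which each $\nu^\omega$ is supported on $[m^\omega,M^\omega]$. Then $m^\omega=M^\omega\ge r^*$ for some $\omega$, and $\theta>\theta_0$.*

*Proof.* **Step 1: One state has a single fixed point, and it is at least $r^*$.**

Let $w(r)=(r(1-r))^{K/2}$ and $D^\omega=(F^\omega_\sigma-F)/w$. By (1), each term of $D^\omega$ is a positive multiple of
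$$\omega\,[\sigma(s,k)-\sigma^{\rm maj}(s,k)]\,u(r)^{\omega(k-K/2)}.$$
If the bracket is nonzero and $k\ne K/2$, its sign is opposite to that of $k-K/2$, and the term is strictly decreasing. So both $D^+$ and $D^-$ are strictly decreasing unless $\sigma$ deviates only at $k=K/2$. In that case optimality allows only one deviation, and $D^+$ and $D^-$ are nonzero constants of opposite signs.

Call $\omega$ *favored* if $D^\omega(r^*)\ge0$. The fixed points of $F^\omega_\sigma$ are the zeros of
$$\frac{F(r)-r}{w(r)}+D^\omega(r).$$
The first term is nonnegative below $r^*$, vanishes at $r^*$, and is strictly decreasing on $[r^*,1)$. In a favored state, $D^\omega>0$ below $r^*$, so there is a single fixed point and it is at least $r^*$. In a state that is not favored, all fixed points are below $r^*$, and $D^\omega(m^\omega)\le0$.

Suppose neither state is favored. Then both functions $D^\omega$ are strictly decreasing, so $K\ge3$, and $D^\omega\le0$ on the support of $\nu^\omega$. Since $\sigma$ does at least as well as the majority rule,
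$$\kappa\int wD^+\,d\nu^++\int wD^-\,d\nu^-\ge0.$$
Equality must hold. Thus the majority rule is also a best response, each $\nu^\omega$ is the point mass at $m^\omega$, and $F(m^\omega)=m^\omega$. As $m^\omega<r^*$, we get $m^\omega<1/2$. But then $\Lambda_k$ is strictly decreasing in $k$, whereas optimality of the majority rule requires $\Lambda_1<\Lambda_{K-1}$. So some state is favored.

For the rest of the proof, suppose toward a contradiction that $\theta\le\theta_0$.

**Step 2: Locating the lowest fixed point in the other state.**

Name the states so that $+$ is favored, with fixed point $a$, and $M^-\le a$. In fact $M^-<a$. Otherwise $F^+_\sigma(a)+F^-_\sigma(a)=2a\ge2F(a)$, while (1) and $a>q$ show that every deviation lowers this sum.

Put $e=1-a$ and $b=m^-$. For $r\le e$ we have $F^+_\sigma(1-r)\le1-r$, so (3) gives $F^-_\sigma(r)>r$. Hence $b>e$.

For an observation $o=(s,k)$, define the strictly log-concave function
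$$R_o(r)=\frac{\ell^-_o(r)}{\ell^+_o(a)}=Q^{-s}\Big(\frac re\Big)^{K-k}\Big(\frac{1-r}a\Big)^k.$$
Optimality requires $\int R_o\,d\nu^-\le\kappa$ at upward deviations and $\int R_o\,d\nu^-\ge\kappa$ at downward deviations.

There is an upward deviation, since $\sigma\neq\sigma^{\rm maj}$ and $D^+(r^*)\ge0$. For any upward deviation $o$,
$$R_o(a)=Q^{-s}u(a)^{K-2k}\ge\theta_1,\qquad R_o(Qe)=Q^{K-2k-s}\chi^k,$$
where $\chi=1+(Q-1)(1-Q/u(a))\in(1,Q)$. For even $K$, we have $K-2k-s\ge1$, so $R_o(Qe)\ge Q$. For $K=2h+1$, we have $K-2k-s\ge2(h-k)$, so $R_o(Qe)\ge\chi^h\ge\theta_0$.

Thus $R_o\ge\kappa$ at both $Qe$ and $a$. Also $Qe<a$, because $a>q$. It follows that $R_o>\kappa$ on $(Qe,a)$. If $R_o(b)>\kappa$, then $R_o>\kappa$ on $[b,a)$, which contains the support of $\nu^-$. This contradicts optimality. Therefore
$$R_o(b)\le\kappa\ \text{ at every upward deviation},\qquad \gamma:=b/e\in(1,Q].\tag{5}$$

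Now let $o$ be a downward deviation. By Lemma 1 it has $s=-1$, so $R_o(e)=Q$. If $R_o(b)<Q$, log-concavity makes $R_o$ decreasing on $[b,1)$, and then $R_o(b)\ge\int R_o\,d\nu^-\ge\kappa$. Hence
$$R_o(b)\ge\min\{Q,\kappa\}\ \text{ at every downward deviation}.\tag{6}$$

**Step 3: An inequality for strategies that deviate only upward.**

For a strategy $\tau$, let
$$X(\tau)=A^-_\tau(b)-\gamma\,[1-A^+_\tau(a)].$$
This compares the expected shares of negative endorsements in the two states. We claim that $X(\tau)>0$ whenever $\tau$ is monotone and $\tau\ge\sigma^{\rm maj}$.

The mean number of negative endorsements at $(s,k)$ is $(C-k)^++\Delta_k(1-\tau(s,k))$. Let $f(p)$ be the expectation of the first term when each sampled signal is negative with probability $p$. Then
$$\frac{f(p)}p=K\,\mathbb E\Big[\Big(1-\frac{K-C}{1+\mathrm{Binom}(K-1,p)}\Big)^+\Big],$$
which is strictly increasing in $p$. So $f(b)>\gamma f(e)$.

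The second term vanishes for $k>K/2$. Fix $k\le K/2$. Since $e<b<1-e$,
$$\rho_k:=\frac{P_{K-k}(b)}{P_k(a)}=\gamma^{K-2k}\Big(\frac{b(1-b)}{e(1-e)}\Big)^k\ge\gamma^{K-2k}.$$
The contribution of the second term at $k$ to $X(\tau)$ is $\Delta_kP_k(a)/C$ times
$$[\tau(1,k)-\tau(-1,k)]\,[q\rho_k-\gamma(1-q)]+[1-\tau(1,k)]\,[\rho_k-\gamma].$$
The first product is nonnegative because $\rho_k\ge1$ and $\gamma\le Q$. The second is nonnegative for $k<K/2$ and is zero for $k=K/2$. This proves the claim.

**Step 4: The contradiction.**

The fixed-point equations for $a$ and $b$ give
$$\alpha X(\sigma)=-\beta\,[q-\gamma(1-q)]\le0.$$
On the other hand, let $v_o=\Delta_k|\sigma(o)-\sigma^{\rm maj}(o)|\,\ell^+_o(a)/C$. Then
$$X(\sigma)=X(\sigma^{\rm maj})+\sum_{o\ \rm upward}v_o\,[\gamma-R_o(b)]+\sum_{o\ \rm downward}v_o\,[R_o(b)-\gamma].$$

If $\gamma\le\kappa$, the last sum is nonnegative by (6). The remaining terms equal $X(\max\{\sigma,\sigma^{\rm maj}\})$, which is positive by Step 3.

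If $\gamma>\kappa$, then $\kappa<Q$, and (5) and (6) give
$$X(\sigma)\ge X(\sigma^{\rm maj})+(\gamma-\kappa)\Big(\sum_{\rm upward}v_o-\sum_{\rm downward}v_o\Big)=X(\sigma^{\rm maj})+(\gamma-\kappa)\frac{a-F(a)}\alpha>0.$$
Both cases contradict $X(\sigma)\le0$. ∎

**Lemma 3.** *Take any prior and any $\lambda>0$. Let $a,b\ge1/2$ be fixed points of $F^+_\sigma$ and $F^-_\sigma$, respectively. Suppose $\sigma$ is a best response to a belief with $\nu^+([a,1))=\nu^-([b,1))=1$. Then $\sigma$ does not have both upward and downward deviations.*

*Proof.* Suppose it has both. By (3), $a$ and $b$ cannot both equal $1/2$, so Lemma 1 applies.

**Step 1: Reduction to two observations.**

By Lemma 1, all deviations are described by
$$\eta^+_k=\sigma(1,k),\qquad\eta^-_k=1-\sigma(-1,K-k),\qquad k<K/2.$$
Since $\Lambda_k$ is strictly increasing, each sequence consists of zeros, then at most one fractional entry, then ones. So one sequence dominates the other. Name the states so that $\eta^+\ge\eta^-$.

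Let $\tau$ be a state-symmetric strategy with both sequences equal to $\eta^-$. Then $F^+_\sigma\ge F_\tau$, and (4) gives $a>q$. Thus $u(a)u(b)>Q$, and Lemma 1 forces $k'-k=1$ for every pair of opposite deviations. It follows that $K=2h+1$, that the only deviations are $(1,h)$ and $(-1,h+1)$, and that
$$u(a)u(b)\le Q^2.\tag{7}$$
In particular, $b<a$. From now on, write $\eta^\pm=\eta^\pm_h$.

**Step 2: A binomial inequality.**

Let $g(r)=\frac{\Delta_h}C\binom Kh(r(1-r))^h$. We claim that
$$A(r)-r\ge r(1-r)\,[g(1/2)-g(r)]\qquad\text{for }r\ge1/2.\tag{8}$$
Pairing $k$ with $K-k$ gives
$$A(r)-r=\sum_{k>K/2}\Big(\frac{U_k}C-\frac kK\Big)\,[P_k(r)-P_{K-k}(r)].$$
For $k>K/2$, the coefficient equals $\min\{k(K-C),C(K-k)\}/(CK)$, which is at least $(\Delta_h/C)(1-k/K)$. Hence $A(r)-r\ge(\Delta_h/C)(J_h(r)-r)$, where $J_i(r)=\mathbb P[\mathrm{Binom}(2i+1,r)>i]$.

Adding two trials gives the classical recursion
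$$J_0(r)=r,\qquad J_{i+1}(r)-J_i(r)=\binom{2i+1}i(r(1-r))^{i+1}(2r-1).$$
Put $y=4r(1-r)$ and $c_i=4^{-i}\binom{2i+1}i$. Then $c_{i+1}/c_i=(2i+3)/(2i+4)<1$ and $2r-1\ge(2r-1)^2=1-y$. So
$$J_h(r)-r=r(1-r)(2r-1)\sum_{i<h}c_iy^i\ge r(1-r)\,c_h(1-y^h).$$
Since $g(1/2)-g(r)=(\Delta_h/C)c_h(1-y^h)$, this proves (8).

**Step 3: The contradiction.**

The fixed-point equations are
$$\tfrac\beta\alpha(a-q)=A(a)-a+g(a)\,[\eta^+q(1-a)-\eta^-(1-q)a],$$
$$\tfrac\beta\alpha(b-q)=A(b)-b+g(b)\,[\eta^-q(1-b)-\eta^+(1-q)b].$$
Divide them by $\sqrt{a(1-a)}$ and $\sqrt{b(1-b)}$, respectively, and add. Inequality (7) can be written in either of the forms
$$(1-q)u(a)^{1/2}\le q\,u(b)^{-1/2},\qquad(1-q)u(b)^{1/2}\le q\,u(a)^{-1/2}.$$
Since $(r-q)/\sqrt{r(1-r)}=(1-q)u(r)^{1/2}-q\,u(r)^{-1/2}$, the left side of the sum is nonpositive.

On the right side, $A(b)\ge b$ by (8). The coefficient of $\eta^-$ is $q\,g(b)u(b)^{-1/2}-(1-q)g(a)u(a)^{1/2}$, which is nonnegative because $g(b)\ge g(a)$. The coefficient of $\eta^+$ is
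$$q\,g(a)u(a)^{-1/2}-(1-q)g(b)u(b)^{1/2}\ge-q\,u(a)^{-1/2}[g(1/2)-g(a)].$$
As $\eta^+\le1$, the right side is at least
$$\frac{A(a)-a-q(1-a)[g(1/2)-g(a)]}{\sqrt{a(1-a)}}.$$
This is positive by (8) and $a>q$, a contradiction. ∎

### A.3 Dynamics

Condition on $\omega$. Let $Y_t$ be $\beta$ times the indicator that the $t$-th private signal is correct, plus $\alpha$ times the fraction of the $t$-th agent's endorsements that are correct. Put $y_t=(Y_1+\dots+Y_t)/t$. If $S$ is $n_0$ plus the total seed score, then
$$|r(t)-y_t|\le S/t.$$

Let $\mathcal F_t$ contain the history through date $t$, including the identities of the agents who have arrived. For Theorem 2, let it also contain the entire order and all messages. With $\Phi_t=\mathbb E[Y_{t+1}\mid\mathcal F_t]$,
$$y_{t'}-y_t=\sum_{i=t}^{t'-1}\frac{\Phi_i-y_i}{i+1}+Z_{t,t'},\qquad Z_{t,t'}=\sum_{i=t}^{t'-1}\frac{Y_{i+1}-\Phi_i}{i+1}.\tag{9}$$
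Let $E_T$ be the event that $|Z_{t,t'}|\le t^{-1/3}$ whenever $T\le t\le t'$. The maximal Azuma–Hoeffding inequality gives, for any strategies,
$$\mathbb P[E_T^c\mid\mathcal F_T]\le\sum_{t\ge T}2\exp(-t^{1/3}/2).\tag{10}$$
So the least $T$ for which $E_T$ holds, denoted $T^*$, has expectation bounded by an absolute constant.

The next lemma is a variant of a standard drift argument (see Pemantle, 2007, Lemma 2.6).

**Lemma 4.** *Fix $a<b$ and $\delta>0$. The following statements hold, as do their mirror images for downward drift.*

*(i) Almost surely, if $\Phi_t\ge r(t)+\delta-\zeta_t$ whenever $r(t)\in[a,b]$, where $\zeta_t\ge0$ and $\sum\zeta_t/t<\infty$, then $\limsup r(t)\le a$ or $\liminf r(t)\ge b$.*

*(ii) Suppose $\Phi_t\ge r(t)+\delta$ whenever $r(t)\le b$, except at a random number $N$ of dates. For each $\epsilon>0$, the expected number of dates with $r(t)<b-\epsilon$ is at most $c(\delta,\epsilon)(1+\mathbb ES+\mathbb EN)$.*

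*Proof.* (i) Fix a small $\epsilon>0$. At late dates with $y_t\in[a+\epsilon,b-\epsilon]$, the drift term in (9) is at least $(\delta/2-\zeta_t)/(t+1)$. So $y_t$ cannot stay in this interval forever, and it can lose only $o(1)$ during a visit. If it exceeds $a+2\epsilon$ at a sufficiently late date, it therefore eventually exceeds $b-\epsilon$ and thereafter stays above $b-2\epsilon$. Let $\epsilon\to0$.

(ii) Let $\epsilon'=\min\{\epsilon,\delta\}/10$ and $t_0=\lceil c_0(T^*+S+N)\rceil$. For $c_0$ large, each of the following is at most $\epsilon'$ from date $t_0$ onward: a single step of $y_t$, the gap $|r(t)-y_t|$, any $|Z_{t,t'}|$, and the total drift lost at exceptional dates.

At all other dates with $y_t\le b-\epsilon'$, the drift term is at least $\delta/(2(t+1))$. Thus $y_t$ exceeds $b-\epsilon'$ at some date in $[t_0,c_1t_0]$, where $c_1$ depends only on $\delta$. It subsequently stays above $b-4\epsilon'$. So $r(t)\ge b-\epsilon$ after date $c_1t_0$. ∎

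If everyone uses $\sigma$, then $\Phi_t=F^\omega_\sigma(r(t))$. Apply part (i) and its mirror image to all rational intervals that contain no fixed point. As there are finitely many fixed points, $r(t)$ converges almost surely to one of them. The same holds if $\sum_t|\Phi_t-F^\omega_\sigma(r(t))|/t<\infty$.

The next lemma is a uniform version of the touchpoint phenomenon of Pemantle (1991), which also underlies DH's Theorem 1.

**Lemma 5.** *Let $G$ be a polynomial with $G(r_0)\le r_0$ for some $r_0\in(0,1/2)$. There is $a<1/2$ with the following property. For each sufficiently large $T$ there is $p>0$, independent of $n\ge T$ and of the strategies, such that with probability at least $p$,*
$$r(t)\le a\quad\text{for every }t\ge T\text{ such that }\Phi_i\le G(r(i))\text{ for all }T\le i<t.$$

*Proof.* There are $a\in(0,1/2)$ and $H>0$ with $G(r)-r\le H(r-a)^2$ on $[0,1]$. Indeed, if $G(r)<r$ somewhere in $(0,1/2)$, take that point. Otherwise $r_0$ is a local minimum of $G(r)-r$ with value zero, and we take $a=r_0$.

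Choose $\bar S$ with $\mathbb P[S\le\bar S]>0$. Consider the event that $S\le\bar S$, the first $T$ private signals are wrong, and agents $2,\dots,T$ sample only wrong signals. Its probability has a positive lower bound that does not depend on the strategies, since each of these draws selects the first agent's signal with probability at least $1/(\bar S+(C+1)T)$. On this event, $y_T\le1/T\le a-2T^{-1/4}$ for large $T$. By (10), $E_T$ has conditional probability at least $1/2$. We work on the intersection of the two events.

Suppose $t_2$ is the first date after $T$ with $y_{t_2}>a-t_2^{-1/4}$, and suppose the drift inequality holds until then. Let $t_1<t_2$ be the last date with $y_{t_1}\le a-2t_1^{-1/4}$. Then $y_{t_2}-y_{t_1}\ge t_1^{-1/4}$.

For $t_1<i<t_2$ we have $|y_i-a|\le2i^{-1/4}$, so $\Phi_i-y_i\le H'i^{-1/2}$, where $H'$ depends only on $H$ and $\bar S$. By (9),
$$y_{t_2}-y_{t_1}\le t_1^{-1}+2H't_1^{-1/2}+t_1^{-1/3}<t_1^{-1/4}$$
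for large $T$, a contradiction. Hence $r(t)\le a-t^{-1/4}+\bar S/t\le a$ at the stated dates. ∎

Taking $G=F^\omega_\sigma$ shows that a strategy with a fixed point below $1/2$ has a misleading steady state.

**Lemma 6.** *Consider BNE with unobserved positions and $n\to\infty$ whose average strategies converge to $\sigma$. Pass to a subsequence along which, in each state, the law of the accuracy faced at a uniformly random position converges to some $\nu^\omega$. Let $\underline r^\omega$ and $\bar r^\omega$ be the extreme points of its support. Then:*

*(i) $F^\omega_\sigma(\underline r^\omega)\le\underline r^\omega$ and $F^\omega_\sigma(\bar r^\omega)\ge\bar r^\omega$. In particular, $\nu^\omega$ is supported on $[m^\omega,M^\omega]$.*

*(ii) Posterior odds converge to $Q^s\Lambda_k$ uniformly over agents. In particular, $\sigma$ is a best response to $(\nu^+,\nu^-)$.*

*Proof.* Let $\bar\sigma_t$ be the average strategy of the $n-t$ agents who have not arrived by date $t$. Then $\Phi_t=F^\omega_{\bar\sigma_t}(r(t))$. Each coordinate of $\bar\sigma_t$ is a martingale with variance at most $1/(n-t)$. By Doob's inequality, for each $\epsilon>0$,
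$$\max_{t\le(1-\epsilon)n}\|\bar\sigma_t-\sigma\|\to0\quad\text{in probability}.\tag{11}$$
The last $\epsilon n$ dates move $y_t$ by only $O(\epsilon)$. Let $\varphi$ be the flow of $\dot r=F^\omega_\sigma(r)-r$. Equations (9)–(11) and Gronwall's inequality give, for each $\epsilon>0$,
$$\max_{\epsilon n\le t\le t'\le n}\big|r(t')-\varphi_{\log(t'/t)}(r(t))\big|\to0\quad\text{in probability}.\tag{12}$$

(i) Let $t$ be uniform on $\{0,\dots,n-1\}$. The law of $\lfloor t/2\rfloor$ is at most twice that of $t$. So any limit law of $r(\lfloor t/2\rfloor)$ is supported on $[\underline r^\omega,\bar r^\omega]$. By (12), $\nu^\omega$ is its image under the increasing map $\varphi_{\log2}$. Therefore $\varphi_{\log2}(\underline r^\omega)\le\underline r^\omega$ and $\varphi_{\log2}(\bar r^\omega)\ge\bar r^\omega$. The claim follows because trajectories of a scalar autonomous equation are monotone.

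(ii) Let $t_i$ be agent $i$'s position and let $t_0=\lceil\epsilon n\rceil$. Conditional on $t_i>t_0$, the position $t_i$ is independent of $r(t_0)$. Thus the law of $(t_i,r(t_0))$ is within $O(\epsilon)$, in total variation, of the product of its marginals. That product does not depend on $i$.

By (12), outside an event of probability $\epsilon+o(1)$, the accuracy that agent $i$ faces is within $o(1)$ of a function of this pair that is the same for all agents. Letting $n\to\infty$ and then $\epsilon\to0$ shows that every agent's belief converges to $(\nu^+,\nu^-)$, uniformly over agents. The integrals in (2) are positive by (i), so the odds converge. Wherever the limiting odds differ from one, all agents eventually make the corresponding choice. ∎

### A.4 Proofs of the Main Results

**Proof of Theorem 1.**

*Part (a).* Lemmas 6 and 2 show that every limit equilibrium equals $\sigma^{\rm maj}$. If $\lambda<\lambda^*$, then $r^*$ is the only fixed point of $F$. It is therefore the only steady state, and limiting beliefs are concentrated on it. If also $\theta<\theta_0\le\theta_1$, the majority rule is a strict best response to these beliefs. By Lemma 6(ii), no sequence of BNE with $n\to\infty$ can have an agent who departs from it in each society.

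*Part (b).* Let $r_0<1/2$ be a fixed point of $F$. By (1),
$$\text{if $\sigma\ne\sigma^{\rm maj}$ deviates in only one direction, then }F^\omega_\sigma(r_0)<r_0\text{ for some }\omega.\tag{13}$$

Let $\sigma$ be a limit equilibrium, and suppose $m^+,m^-\ge1/2$. Then $\sigma\ne\sigma^{\rm maj}$. By Lemmas 6 and 3, $\sigma$ deviates in only one direction, so (13) yields a fixed point below $r_0$, a contradiction. Hence some $m^\omega<1/2$, and Lemma 5 gives a misleading steady state.

Now suppose the finite-society bound fails. Then there is a sequence of BNE with $n\to\infty$ along which, for every $a<1/2$, the expected fraction of agents facing accuracy at most $a$ tends to zero. Pass to limits $\sigma$ and $\nu^\omega$ as in Lemma 6. Both $\nu^\omega$ are supported on $[1/2,1]$.

Suppose first that $F^\omega_\sigma(r)<r$ for some $r<1/2$ and some $\omega$. Apply Lemma 5 to $G=F^\omega_\sigma+\delta$ for a small $\delta>0$. By (11), with probability tending to one, the drift inequality holds at all dates up to $n/2$. So with probability at least $p-o(1)$ in state $\omega$, we have $r(t)\le a$ for all $T\le t\le n/2$. This is a contradiction.

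Thus $F^\omega_\sigma(r)\ge r$ on $[0,1/2]$ in both states. By Lemma 6(i), each $F^\omega_\sigma$ has a fixed point in $[1/2,\underline r^\omega]$. Lemma 3 and (13) now give $\sigma=\sigma^{\rm maj}$. Lemma 6(i) then shows that both $\nu^\omega$ are concentrated on $r^*$.

Name the states so that $\kappa\ge1$. Wherever $\sigma^{\rm maj}(s,k)=1$, the limiting odds $\kappa Q^su(r^*)^{2k-K}$ strictly exceed one. So for large $n$, no agent has a downward deviation. In state $-$, equation (1) gives $\Phi_t\le F(r(t))$ at every date. Lemma 5 with $G=F$ yields the final contradiction. ∎

**Proof of Proposition 1.** Part (a) is immediate for the majority rule and follows from Lemmas 6 and 2 otherwise. For (b), a majority-rule limit equilibrium would be a best response to the point mass at $r^*$, which requires $\theta\le\theta_1$.

If (c) fails, Theorem 1(b) implies that there are $\lambda_j\uparrow\lambda^*$ and limit equilibria $\sigma_j$ without misleading steady states. By Lemma 5, all their fixed points are at least $1/2$. By Lemmas 6 and 3, each $\sigma_j$ deviates in at most one direction.

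A subsequential limit $\sigma$ also deviates in at most one direction. At $\lambda^*$, it satisfies $F^\omega_\sigma(r)\ge r$ on $[0,1/2]$. By (13), $\sigma=\sigma^{\rm maj}$. The fixed points of the $F^\omega_{\sigma_j}$ therefore converge to $r^*(\lambda^*)$, and the associated beliefs converge to the point mass there. The majority rule is a best response to this point mass, contradicting $\theta>\theta_1(\lambda^*)$. ∎

**Proof of Proposition 2.** Here $\alpha=0.7$ and $Q=14/11$. Let $V_j(r)=\mathbb P[\mathrm{Binom}(8,r)\ge j]$, so that
$$V_4(r)=70r^4-224r^5+280r^6-160r^7+35r^8,\qquad V_5(r)=56r^5-140r^6+120r^7-35r^8.$$
For the proposed strategy $\sigma$, put $e^\omega=1-M^\omega$. Each quantity below is the smallest solution of its equation.

| Quantity | Equation | Location |
|---|---|---|
| $m^+$ | $r=0.168+0.7V_4(r)$ | $(0.227,0.228)$ |
| $m^-$ | $r=0.168+0.7V_5(r)$ | $(0.171,0.172)$ |
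| $e^+$ | $r=0.132+0.7V_5(r)$ | $(0.133,0.134)$ |
| $e^-$ | $r=0.132+0.7V_4(r)$ | $(0.145,0.146)$ |

In each row, substitution shows that the right side minus $r$ is positive at the left endpoint and negative at the right endpoint. Both $V_4$ and $V_5$ are convex on $[0,3/7]$. So each interval contains the smallest solution, and the corresponding fixed point attracts from both sides.

Suppose $\nu^\omega$ puts probability $0.24$ on $m^\omega$ and $0.76$ on $M^\omega$. With $p_k(y)=10^4y^k(1-y)^{8-k}$,
$$\Lambda_k=\frac{0.24\,p_k(m^+)+0.76\,p_k(1-e^+)}{0.24\,p_k(1-m^-)+0.76\,p_k(e^-)}.$$
Note that $e^-<m^+<1-m^-<1-e^+$. Dropping the first term of the denominator gives an upper bound that increases in $k$. Dropping the first term of the numerator gives a lower bound that increases in $k$. Using the intervals above,
$$\Lambda_k<\frac{0.24(32.51)+0.76(0.29)}{0.76(13.92)}<0.76<\frac1Q\qquad(k\le3),$$
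$$\Lambda_4>\frac{0.24(9.48)+0.76(1.767)}{0.24(4.114)+0.76(2.417)}>1.28>Q,$$
$$\Lambda_k>\frac{0.76(11.52)}{0.24(19.81)+0.76(0.42)}>1.7>Q\qquad(k\ge5).$$
So $\sigma$ is a strict best response to these beliefs and to all nearby ones.

It remains to choose the seeds. Take eight seeds, each correct with probability $0.76$. Independently give each the score $W^J$, where $J$ is uniform on $\{1,\dots,W\}$. As $W\to\infty$, one seed holds almost all the score with probability tending to one. Thus $x(0)$ converges in law to $0$ with probability $0.24$ and to $1$ with probability $0.76$.

Let $S_0\ge W$ be the total seed score. The process $x(t)$ satisfies the analogue of (9), with step sizes $5/(S_0+5t+5)$ and drift
$$\big[F^\omega_\sigma(r(t))-r(t)+(1-\lambda)(z(t)-q)\big]/\lambda.$$
The squared step sizes sum to at most $5/W$, so by Doob's inequality all noise sums are uniformly $o(1)$ in probability. During the first $\sqrt W$ dates, $x(t)$ moves by $o(1)$. After those dates, $z(t)-q$ is uniformly $o(1)$ in probability.

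At date $\lceil\sqrt W\rceil$, accuracy is therefore near $0.07<m^\omega$ or near $0.945>M^\omega$. In the first case, with probability tending to one, it never crosses a fixed interval of strictly negative drift just above $m^\omega$, and so it converges to $m^\omega$. In the second case it similarly converges to $M^\omega$.

Hence the steady-state laws tend to $\nu^\omega$ as $W\to\infty$. Fix a large $W$. When everyone uses $\sigma$, beliefs converge to the steady-state laws as $n\to\infty$. So $\sigma$ is a BNE for all large $n$. ∎

**Proof of Theorem 2.** Given her message, an agent's belief about the accuracy she faces is the same in both states. Her strategy therefore lies in the compact set $\Sigma_0$ of state-symmetric, monotone strategies that follow the private signal at ties. Let $\Sigma_1\subseteq\Sigma_0$ consist of those with $\sigma(1,k)=1$ for all $k\ge K/2$.

For $\sigma\in\Sigma_0$ and $r\le1/2$, pairing mirror samples as in DH's Lemma 3 gives
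$$\begin{aligned}F_\sigma(r)-F(r)&=\frac\alpha C\sum_{k<K/2}\Delta_k\Big\{[\sigma(1,k)-\sigma(-1,k)]\,[qP_k-(1-q)P_{K-k}]+\sigma(-1,k)\,[P_k-P_{K-k}]\Big\}\\&\ge\frac{\alpha q}C\sum_{k<K/2}\Delta_k\,\sigma(1,k)\,[P_k(r)-P_{K-k}(r)]\ \ge0.\end{aligned}\tag{14}$$

We also use the following observation.

$(\ast)$ For a compact interval $I\subset(1/2,1)$, there is $\eta>0$ such that an agent who assigns probability at least $1-\eta$ to $I$ uses a strategy in $\Sigma_1$. If $I\subset(q,1)$, we can choose $\eta$ so that she uses the majority rule.

Indeed, for $k>K/2$, the bounded function $P_k-P_{K-k}$ has a positive minimum on $I$ in the first case. The same is true of $(1-q)P_k-qP_{K-k}$ in the second.

*Part (a).* Call a set of agents *small* if its expected size is bounded independently of $n$, the information structure, and the equilibrium. If the agents who face accuracy outside $I$ form a small set, so do the agents who assign probability greater than $\eta$ to that event. This follows by applying Markov's inequality to each agent's conditional probability and summing.

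Since $\Phi_t\le1-\beta(1-q)$, the mirror image of Lemma 4(ii) shows that only a small set faces accuracy above $\bar r=1-\beta(1-q)/2$. We now apply Lemma 4(ii) three more times.

First, (14) and $\lambda<\lambda^*$ give $F_\sigma(r)>r$ on $[0,1/2]$ for all $\sigma\in\Sigma_0$. By compactness, the drift is uniformly positive on a slightly longer interval. So only a small set faces accuracy outside $[1/2+\epsilon_1,\bar r]$, for some $\epsilon_1>0$. By $(\ast)$, only a small set uses strategies outside $\Sigma_1$.

Second, (4) and (14) give $F_\sigma(r)>r$ on $[0,q]$ for all $\sigma\in\Sigma_1$. Treat the dates of the remaining agents as exceptional. Then only a small set faces accuracy outside $[q+\epsilon_2,\bar r]$, for some $\epsilon_2>0$. By $(\ast)$, only a small set departs from the majority rule.

Third, $F(r)-r$ is positive below $r^*$ and negative above it. Lemma 4(ii) and its mirror image show that only a small set faces accuracy farther than $\epsilon$ from $r^*$.

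*Part (b).* The strategy $\sigma_t$ at position $t$ is deterministic, and every initial segment of the equilibrium is an equilibrium of a finite society. The claim for $\lambda<\lambda^*$ therefore follows from (a) by monotone convergence.

Let $\lambda\ge\lambda^*$. By (3) and compactness, $F_\sigma(r)-r$ is uniformly positive on some interval $[1/2-\epsilon,1/2+\epsilon]$, for all $\sigma\in\Sigma_0$. Lemma 4(i) gives the two alternatives.

Suppose the second has probability zero. Since $\limsup r(t)<\bar r$ almost surely, $(\ast)$ gives $\sigma_t\in\Sigma_1$ for all large $t$. By (4) and Lemma 4(i), $\liminf r(t)\ge q+\epsilon'$ almost surely, for some $\epsilon'>0$. By $(\ast)$ again, $\sigma_t=\sigma^{\rm maj}$ after a deterministic date. Lemma 5 with $G=F$ now gives $\limsup r(t)<1/2$ with positive probability, a contradiction.

At $\lambda=\lambda^*$, put $d_t=\sum_{k<K/2}\sigma_{t+1}(1,k)$. Under the second alternative, $r(t)$ eventually lies in $[\beta q/2,(1-\epsilon)/2]$. On this interval $F(r)\ge r$, so (14) gives $\Phi_t-r(t)\ge c\,d_t$ for some $c>0$. Since $y_t$ is bounded and the noise in (9) converges, $\sum d_t/t<\infty$.

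This series is deterministic, so its convergence does not depend on the path. On every path, $|\Phi_t-F(r(t))|$ is at most a constant times $d_t$. The remark after Lemma 4 gives almost sure convergence.

*Part (c).* Fix $t$, $k$, and pure state-symmetric strategies for the first $t$ agents. The next agent is indifferent at $(1,k)$, or at its mirror image, only if
$$q\,\mathbb E[P_k(r(t))]-(1-q)\,\mathbb E[P_{K-k}(r(t))]=0.$$
The left side is a polynomial in $q$. It is positive at $q=1$, because $0<r(t)<1$ whenever the seeds contain both signs. There are countably many such polynomials, and hence countably many roots. For every other $q$, induction on $t$ shows that each agent has a unique best response, which is pure and state symmetric. ∎
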